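# Credit-Based Congestion Pricing with Time-Varying Values of Time: Approximate Equilibria and Their Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credit-based congestion pricing (CBCP) gives eligible travelers a budget of toll credits to spend over several periods. Jalota, Lazarus, Bayen, and Pavone showed that a convex program finds the resulting equilibrium on a two-edge network if eligible users' values of time (VoTs) never change. They left open efficient computation with time-varying VoTs. We allow arbitrary positive VoTs and general networks, assuming nondecreasing Lipschitz latencies and a toll-free option for every trip. We seek flows that satisfy every budget and leave every group with normalized additive regret at most $\varepsilon$. Our deterministic algorithm finds one in time $\exp(O(\varepsilon^{-2}\log^2(1/\varepsilon)))$ times a fixed polynomial in the input size. This bound holds for polynomial or piecewise-affine latencies, with routes either listed or given by acyclic subnetworks. A second version has error proportional to the variation in eligible users' VoTs, when that variation is moderate, and contains the earlier exact theorem as a special case. Finally, for listed routes, the power $2$ of $1/\varepsilon$ is optimal under the Exponential Time Hypothesis for PPAD.

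## 1 Introduction

Road tolls can reduce congestion, but they weigh most heavily on travelers with low incomes. CBCP responds by giving these travelers credits that can be spent only on tolls. To evaluate such a scheme, a planner must predict when the credits will be used and what traffic will result.

Jalota, Lazarus, Bayen, and Pavone [1] model this problem as a non-atomic game on two edges, an express lane and the untolled lanes beside it. They prove that equilibria exist, and their Theorem 2 computes one by convex programming when every eligible user has a constant VoT. That hypothesis excludes a natural use of credits, which is to save them for urgent trips. The first question for future research in [1] is whether equilibria can be computed efficiently without it.

The difficulty is that congestion couples the groups within each period, while budgets couple the periods within each group. A grid search over traffic states is exponential in the number of periods. A grid search over the shadow prices of credits is exponential in the number of groups. We show that both can be avoided.

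### 1.1 Our Contributions

We work in general networks with nondecreasing Lipschitz latencies, where every trip has a toll-free route. Regret is additive and is measured against a worst-case bound on travel cost (Definition 1). Budgets are never relaxed.

We first show that it suffices to guess the shadow prices of $O(\varepsilon^{-2}\log(1/\varepsilon))$ groups. This number does not depend on the network, the horizon, the population, or the range of the VoTs. For the input formats in Section 3.1, it yields a deterministic approximation scheme whose running time is a function of $\varepsilon$ times a fixed polynomial (Theorem 1).

We then add a linear correction to the program of [1]. Suppose eligible users' VoTs have coefficient of variation at most $\nu\le1$. For each fixed $\alpha\in(0,1]$, one of polynomially many corrections gives regret at most $\alpha\nu$ (Theorem 2). At $\nu=0$ the correction vanishes and we recover Theorem 2 of [1].

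Finally, we prove that $\varepsilon^{-2}$ in the exponent of Theorem 1 cannot be replaced by a smaller power unless the Exponential Time Hypothesis for PPAD fails (Theorem 3). The hard instances are large networks with listed routes. We claim no lower bound for the two-edge network.

**Organization:** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithms, Section 5 gives the lower bound, and Section 6 concludes. Longer proofs are in Appendix A.

## 2 Related Literature

The closest works are [1] and the follow-up by Chiu, Jalota, and Pavone [2], which compares credits with discounts on networks of multi-lane highways. Both prove existence for general VoTs, and both compute CBCP equilibria by convex programming when eligible users' VoTs are constant. These programs descend from the potential of Beckmann et al. [3] and its multi-class form [4], which we also use. General multi-class Wardrop equilibria are PPAD-hard to compute [5]. That result concerns class-specific latencies and does not settle the approximability of CBCP equilibria.

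Our algorithm draws on several sampling ideas. Small samples underlie the approximate equilibria of Lipton et al. [6], and Barman [7] uses Maurey's dimension-free sampling bound for this purpose. Guessing the labels of a sample follows Arora et al. [8]. Guessing an aggregate and then solving for consistent play appears in Cummings et al. [9], whose search is exponential in the dimension of the aggregate. Our derandomization uses two-point sampling [10]. The step specific to CBCP is that one number per sampled group suffices to reconstruct travel times across the horizon.

Our lower bound uses the idea of embedding a path in a Brouwer map, due to Hirsch et al. [11], and Rubinstein's use of error-correcting codes in such embeddings [12]. Here we need a map in which each single coordinate is Lipschitz in the normalized Euclidean norm. We also need a way to evaluate that map using toll budgets.

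## 3 Model

### 3.1 Preliminaries

There is an edge set $E$, a horizon of $T$ periods, and a set of groups $\mathcal G$, divided into eligible groups $\mathcal G_E$ and ineligible groups $\mathcal G_I$. Group $g$ has demand $d_g>0$, with $\sum_g d_g=1$. In period $t$ it has a VoT $v_{t,g}>0$ and a set of admissible routes. Let $Z_t^g\subseteq[0,1]^E$ be the convex hull of their incidence vectors. A flow pattern $y$ selects $y_t^g\in Z_t^g$ and produces edge flows $x_t=\sum_g d_gy_t^g$.

Each latency $l_e:[0,1]\to\mathbb R_{\ge0}$ is nondecreasing and $c_e$-Lipschitz. Write $l(x_t)$ for the vector of edge latencies. Our time scale is

$$L=\max_{\text{admissible routes }R}\ \sum_{e\in R}\big(l_e(0)+c_e\big),$$

which we assume is positive. For affine latencies, $L$ is the longest route time when edges carry the whole demand. For polynomials of degree $k\ge 1$ with nonnegative coefficients, it is at most $k$ times that quantity.

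For running-time statements, we call an instance *explicit* if:

- all data, including the $c_e$, are rational;
- latencies are polynomials or piecewise-affine functions, given by their lists of coefficients and breakpoints;
- each route set is either listed or consists of all origin–destination paths in a given acyclic subnetwork.

### 3.2 CBCP Schemes and User Costs

A scheme specifies tolls $\tau_t\in\mathbb R_{\ge0}^E$ and a budget $B_g\ge 0$ for each eligible group. Every group has a toll-free route in every period. We may assume $B_g>0$, since a group without credits can instead be restricted to its toll-free routes.

An ineligible group chooses a plan from $\Omega_g=\prod_t Z_t^g$ and pays tolls in cash. For an eligible group, $\Omega_g$ also includes the constraint $\sum_t\langle\tau_t,z_t\rangle\le B_g$. At latencies $\ell=(\ell_t)_t$, a plan $z$ costs

$$C_g(z;\ell)=\sum_t\big\langle v_{t,g}\ell_t+\mathbf 1_{g\in\mathcal G_I}\tau_t,\ z_t\big\rangle .$$

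Let $\Omega=\prod_g\Omega_g$. Two parallel edges and a common budget give the model of [1].

### 3.3 Approximate CBCP Equilibria

Put $V_g=\sum_t v_{t,g}$ and $w_t^g=v_{t,g}/V_g$. The time cost of every plan lies in $[0,LV_g]$, so we define normalized regret by

$$r_g(z;\ell)=\frac{C_g(z;\ell)-\min_{z'\in\Omega_g}C_g(z';\ell)}{LV_g}.$$

**Definition 1 (Approximate CBCP Equilibrium).** A pattern $y\in\Omega$ is an *$\varepsilon$-equilibrium* if $r_g(y^g;l(x))\le\varepsilon$ for every group $g$.

The case $\varepsilon=0$ is a CBCP equilibrium in the sense of [1]. If all free-flow route times are at least $L/\kappa$, then in an $(\varepsilon/\kappa)$-equilibrium every group is within a factor $1+\varepsilon$ of its best cost.

## 4 Computing Approximate CBCP Equilibria

**Theorem 1 (Approximation Scheme for Arbitrary VoTs).** *For every instance of Section 3 and every $\varepsilon\in(0,1/2]$, an $\varepsilon$-equilibrium can be found deterministically by approximately solving*

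$$T\,|\mathcal G|^{O(1)}\exp\!\big(O(\varepsilon^{-2}\log^2(1/\varepsilon))\big)$$

*convex programs. On explicit instances, the running time is $\exp(O(\varepsilon^{-2}\log^2(1/\varepsilon)))$ times a polynomial in the input size. All implied constants, and the degree of the polynomial, are absolute.*

The algorithm first builds a list of traffic forecasts and then fits a feasible flow to each forecast. Throughout this section we choose the unit of time so that $L=1$.

### 4.1 Forecasting Traffic from a Sample of Groups

We use norms adapted to the latencies:

$$\|x\|^2=\sum_e c_ex_e^2,\qquad \|u\|_*^2=\sum_{e:\,c_e>0}u_e^2/c_e .$$

Every $z\in Z_t^g$ is nonnegative and has $\|z\|\le1$. Any two such vectors, or averages of them, are therefore at distance at most $\sqrt2$. For $x,\hat x\in[0,1]^E$, define

$$D(x,\hat x)=\sum_e\int_{\hat x_e}^{x_e}\big(l_e(\omega)-l_e(\hat x_e)\big)\,d\omega,\qquad A(x,\hat x)=\langle l(x)-l(\hat x),\,x-\hat x\rangle .$$

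The function $D$ is convex in $x$, and $A(x,\hat x)=D(x,\hat x)+D(\hat x,x)$.

**Lemma 1 (Stability of Latencies and Regret).**

1. *$\|l(x)-l(\hat x)\|_*\le\|x-\hat x\|$.*
2. *$\frac12\|l(x)-l(\hat x)\|_*^2\le D(x,\hat x)\le A(x,\hat x)$ and $\|l(x)-l(\hat x)\|_*^2\le A(x,\hat x)$.*
3. *If $\ell,\ell'$ are the latencies of two sequences of edge flows, then $|r_g(z;\ell)-r_g(z;\ell')|\le\sqrt2\sum_t w_t^g\|\ell_t-\ell'_t\|_*$.*

*Proof.* Part 1 is the Lipschitz condition. For part 2, let $h=|l_e(x_e)-l_e(\hat x_e)|>0$. The integrand has constant sign and absolute value at least $h-c_e|\omega-x_e|$, so edge $e$ contributes at least $h^2/(2c_e)$ to $D$. Apply this bound to both terms of $A$. For part 3, regret is a maximum over $z'$ of expressions that depend on $\ell$ only through $\sum_t w_t^g\langle\ell_t,z_t-z_t'\rangle$. Now use Cauchy–Schwarz. ∎

The next lemma is the main step. It gives a short list containing a good forecast of one approximate equilibrium.

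**Lemma 2 (Short List of Forecasts).** *Let $\eta\in(0,1/2]$. There is an $(\eta/2)$-equilibrium $y^*$, with zero regret for ineligible groups, for which the following holds. Without knowing $y^*$, one can deterministically list*

$$|\mathcal G|^2\exp\!\big(O(\eta^{-2}\log^2(1/\eta))\big)$$

*forecasts $\hat x=(\hat x_t)_t$, each obtained by approximately solving $T$ convex programs. For every probability vector $\bar w$ on the periods, some listed forecast satisfies*

$$\sum_t\bar w_t\Big(A(x_t^*,\hat x_t)-\tfrac32\eta^2\Big)_+\le\frac{\eta^3}{4}.\tag{1}$$

A forecast is made by choosing a few groups, guessing their shadow prices, and letting them stand in for the whole population. Once shadow prices are fixed, each period is an ordinary tolled assignment problem. Monotonicity of the latencies keeps the sampling error from being amplified. The proof is in Appendix A.1.

### 4.2 Convex Program for Arbitrary VoTs

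Given a forecast $\hat x$, put $\hat\ell_t=l(\hat x_t)$ and

$$U_g(y)=r_g(y^g;\hat\ell)+\frac1\eta\sum_t w_t^g\,D(x_t,\hat x_t).$$

The first term is affine in $y$, and the second is convex. Hence the following is a convex program:

$$\min_{y\in\Omega}\ H(y)=\sum_g d_g\big(U_g(y)-4\eta\big)_+ .\tag{2}$$

*Proof of Theorem 1.* Set $\eta=\varepsilon/8$. Solve (2) to additive accuracy $\eta^2/2$ for every forecast in Lemma 2, and keep the solution $y$ with the smallest objective value.

We first show that $H(y)\le\eta^2$. Take a forecast satisfying (1) for $\bar w_t=\sum_g d_gw_t^g$, and write $A_t=A(x_t^*,\hat x_t)$. By Lemma 1 and the inequality $\sqrt{2A_t}\le A_t/\eta+\eta/2$,

$$U_g(y^*)\le\frac\eta2+\sum_t w_t^g\Big(\sqrt{2A_t}+\frac{A_t}\eta\Big)\le 4\eta+\frac2\eta\sum_t w_t^g\Big(A_t-\tfrac32\eta^2\Big)_+ .$$

Thus $H(y^*)\le\eta^2/2$ for this forecast, which proves the claim.

Next, $U_g$ controls the true regret. For the forecast that produced $y$, Lemma 1 gives

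$$r_g(y^g;l(x))\le r_g(y^g;\hat\ell)+2\sum_t w_t^g\sqrt{D(x_t,\hat x_t)}\le U_g(y)+\eta .$$

By Markov's inequality, groups with regret above $6\eta$ have total demand at most $\eta$. Move these groups to best responses against $l(x)$. Each $x_t$ moves by at most $\sqrt2\eta$ in norm, so the change in latencies adds at most $2\eta$ to any regret. The new pattern lies in $\Omega$ and all its regrets are at most $8\eta=\varepsilon$.

On explicit instances, the feasible sets have linear formulations of polynomial size. The objectives are convex, Lipschitz, and exactly evaluable at rational points. The ellipsoid method [13] solves each program in time polynomial in its encoding length and the logarithm of the inverse accuracy. Best responses are linear programs. ∎

### 4.3 Convex Program for Moderately Varying VoTs

When VoTs vary little, the same forecasts give a sharper guarantee. For eligible groups, put

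$$\theta_t^g=w_t^g-\frac1T,\qquad \nu=\max_{g\in\mathcal G_E}\Big(T\sum_t(\theta_t^g)^2\Big)^{1/2}.$$

Thus $\nu$ is the largest coefficient of variation of an eligible group's VoTs. Consider the convex program

$$\min_{y\in\Omega}\ \sum_t\Bigg[\sum_e\int_0^{x_{e,t}}l_e(\omega)\,d\omega+\sum_{g\in\mathcal G_I}\frac{d_g\langle\tau_t,y_t^g\rangle}{v_{t,g}}+T\sum_{g\in\mathcal G_E}d_g\theta_t^g\langle\hat\ell_t,y_t^g\rangle\Bigg].\tag{3}$$

**Theorem 2 (Error Proportional to VoT Variation).** *Suppose $\nu\le1$, and let $\alpha\in(0,1]$. One can list $|\mathcal G|^2\exp(O(\alpha^{-4}\log^2(2/\alpha)))$ forecasts such that, for at least one of them, every optimal solution of (3) is an $\alpha\nu$-equilibrium. Ineligible groups have zero regret, whatever their VoTs.*

If $\nu=0$, the last term of (3) disappears and the equilibrium is exact. On two parallel edges this is Theorem 2 of [1]. The proof is in Appendix A.2.

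## 5 Optimality of the Exponent

An instance of End-of-Line uses successor and predecessor circuits to describe a directed graph with in-degrees and out-degrees at most one. Given a source of degree one, the task is to find another vertex of degree one. The Exponential Time Hypothesis for PPAD [14, 12] asserts that instances with circuits of total size $n$ require time $2^{n/\operatorname{polylog}n}$.

**Theorem 3 (Conditional Lower Bound).** *Let $c\in(0,1]$. Suppose that $\varepsilon$-equilibria of explicit instances can be computed in time $\exp(O(\varepsilon^{-2+c}))$ times a polynomial in the input size. Then End-of-Line can be solved in time $\exp(O(n^{1-c/100}\log n))$, and the hypothesis fails.*

*This holds even for affine latencies, listed route sets that do not change between periods, and groups that are all eligible, with equal demands and a common budget.*

The reduction passes through a fixed-point problem. For $a,b\in\mathbb R^p$, write $\operatorname{cor}(a,b)=\langle a,b\rangle/p$ and $|a|=\operatorname{cor}(a,a)^{1/2}$.

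**Definition 2 (Block System).** A block system has $M$ blocks $\xi^\beta\in[-1,1]^m$. Each block has $r$ other blocks as inputs, and each block is an input of some block. Block $\beta$ has a rule $F^\beta:[-1,1]^{rm}\to[-1,1]^m$, every coordinate of which is $\Lambda$-Lipschitz in $|\cdot|$, where $\Lambda\ge1$. A *$\delta$-solution* satisfies $|\xi^\beta-F^\beta(\xi^{\mathrm{in}(\beta)})|\le\delta$ for all $\beta$.

**Lemma 3 (From End-of-Line to Block Systems).** *For $1\le K\le n$, End-of-Line reduces to finding a $\delta$-solution of a block system with*

$$M=O(K^2),\qquad m=\Theta(n/K),\qquad \delta=\Theta(1/K),\qquad r,\Lambda=O(1).$$

*The rules take rational values at rational points. Construction, evaluation of rules, and decoding each take time $2^{O(m)}$ times a polynomial in the length of their input.*

**Lemma 4 (From Block Systems to CBCP).** *Let $r=O(1)$, $\delta\in(0,1)$, and $Q=\lceil36\Lambda^2M/\delta^2\rceil$. Suppose $\sqrt m\ge320Q^3$. Then finding a $\delta$-solution reduces to finding an $\varepsilon$-equilibrium of an instance of the kind in Theorem 3, with $1/\varepsilon=O(MQ^3\sqrt m)$. The reduction uses $Q^{O(m)}$ rule evaluations, and otherwise takes time polynomial in $Q^m$ and the bit length of their values.*

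In Lemma 4, each group represents one coordinate. In one period the group has a high VoT, and its fastest route reveals the inputs of its rule. The toll on that route leaves a credit balance equal to the rule's output plus one. The group then communicates this output by how it spends the balance in other periods. The two lemmas are proved in Appendices A.3 and A.4.

*Proof of Theorem 3.* Take $K=\lceil n^{c/100}\rceil$. Then $Q=O(K^4)$ and $m=\Theta(n/K)$, so Lemma 4 applies for large $n$. The resulting instance has size $\exp(O(n^{1-c/100}\log n))$, and $\varepsilon^{-2}=O(nK^{27})$. Since

$$(1+0.27c)(1-c/2)\le1-c/100,$$

we have $\varepsilon^{-2+c}=O(n^{1-c/100})$. Running the assumed algorithm and decoding its output takes the stated time. ∎

## 6 Conclusion and Future Work

For explicit instances and any fixed additive accuracy, CBCP equilibria can be approximated in polynomial time without restricting how VoTs vary. Under the Exponential Time Hypothesis for PPAD, the factor multiplying that polynomial is $\exp(\varepsilon^{-2+o(1)})$, with the power $2$ best possible.

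The constants in our algorithm are large, so its value is theoretical. Our lower bound also relies on listed route sets. It would be interesting to determine the optimal exponent when users may take every path of an acyclic network, and to see whether sampled shadow prices can speed up the design of tolls and budgets.

## References

[1] D. Jalota, J. Lazarus, A. Bayen, M. Pavone. Credit-based congestion pricing: Equilibrium properties and optimal scheme design. arXiv:2210.15907, 2022.

[2] C.-Y. Chiu, D. Jalota, M. Pavone. Credit vs. discount-based congestion pricing: A comparison study. arXiv:2403.13923, 2024.

[3] M. Beckmann, C. B. McGuire, C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[4] H. Yang, H.-J. Huang. The multi-class, multi-criteria traffic network equilibrium and systems optimum problem. *Transportation Research Part B* 38, 2004.

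[5] M. Klimm, P. Warode. Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. arXiv:1811.08354.

[6] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.

[7] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. STOC, 2015.

[8] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.

[9] R. Cummings, M. Kearns, A. Roth, Z. S. Wu. Privacy and truthful equilibrium selection for aggregative games. WINE, 2015.

[10] B. Chor, O. Goldreich. On the power of two-point based sampling. *Journal of Complexity* 5, 1989.

[11] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5, 1989.

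[12] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS, 2016.

[15] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[16] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## A Proofs

### A.1 Proof of Lemma 2

**Reference flow.** Modify the game by charging eligible group $g$ a normalized cost of $\eta/(2B_g)$ per credit spent. A variational inequality with a continuous operator on a nonempty compact convex set has a solution [15], so this game has an equilibrium $y^*$. The added cost lies in $[0,\eta/2]$. Hence $y^*$ is an $(\eta/2)$-equilibrium of the original game, with zero regret for ineligible groups.

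Write $\ell_t^*=l(x_t^*)$. Linear programming duality gives shadow prices $\mu_g$ such that

$$y_t^{*g}\in\arg\min_{z\in Z_t^g}\ \Big\langle\ell_t^*+\frac{\mu_g}{w_t^g}\tau_t,\ z\Big\rangle.\tag{4}$$

For ineligible groups, $\mu_g=1/V_g$. For eligible groups, $\mu_g\ge\eta/(2B_g)$, with equality unless the budget is exhausted. Comparing (4) with a toll-free route gives

$$\mu_g\langle\tau_t,y_t^{*g}\rangle\le w_t^g.\tag{5}$$

If the budget is exhausted, summing (5) gives $\mu_gB_g\le1$. Thus $\mu_gB_g\in[\eta/2,1]$ for every eligible group.

**Forecast from a sample.** Put $\gamma=\eta^2/8$. Let $q$ be the empirical distribution of a tuple of groups. For each sampled eligible group, guess $\hat\mu_gB_g$ among the numbers $(\eta/2)(1+\gamma)^j\le2$, $j\ge0$. For sampled ineligible groups, take $\hat\mu_g=\mu_g$. One joint guess satisfies $\mu_g\le\hat\mu_g\le(1+\gamma)\mu_g$ throughout the sample, and we analyze that guess.

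In each period, solve the following program to accuracy $\gamma^2/4$:

$$\min_{z^g\in Z_t^g}\ \sum_e\int_0^{\sum_g q_gz_e^g}l_e(\omega)\,d\omega+\sum_g q_g\frac{\hat\mu_g}{w_t^g}\langle\tau_t,z^g\rangle .$$

Call the solution $\hat z$, and set $\hat x_t=\sum_g q_g\hat z^g$ and $\hat\ell_t=l(\hat x_t)$. Let

$$J=\sum_g q_g\Big\langle\hat\ell_t+\frac{\hat\mu_g}{w_t^g}\tau_t,\ \hat z^g-y_t^{*g}\Big\rangle .$$

Moving a fraction $\lambda$ of the way from $\hat z$ to $y_t^*$ lowers the objective by at least $\lambda J-\lambda^2$, by the Lipschitz condition and the diameter bound $\sqrt2$. Taking $\lambda=\gamma/2$ shows that $J\le\gamma$.

Let $\Delta_t=\sum_g q_gy_t^{*g}-x_t^*$. Combining $J\le\gamma$ with (4) and then (5) gives

$$\langle\hat\ell_t-\ell_t^*,\ \hat x_t-x_t^*-\Delta_t\rangle\le\gamma+\sum_g q_g\frac{\hat\mu_g-\mu_g}{w_t^g}\langle\tau_t,y_t^{*g}\rangle\le2\gamma .$$

By Lemma 1, $A_t=A(x_t^*,\hat x_t)$ satisfies $A_t\le2\gamma+\sqrt{A_t}\,\|\Delta_t\|$. Therefore

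$$A_t\le\|\Delta_t\|^2+\eta^2/2.\tag{6}$$

**List of samples.** Put $k=\lceil300\eta^{-5}\rceil$ and $s=\lceil72\eta^{-2}\ln(32/\eta^3)\rceil$. Let $P$ be the least prime that is at least $\max\{k,3|\mathcal G|/\eta\}$. We generate a sample in three steps and track the mean of $y_t^{*g}$ for a fixed period $t$.

1. Label the residues modulo $P$ by groups, giving group $g$ a number of residues within one of $d_gP$. This changes the mean by at most $|\mathcal G|/P\le\eta/3$ in norm.
2. Choose residues $a,b$ independently and uniformly, and form the pool of labels of $a+ib$ for $i=1,\dots,k$. These labels are pairwise independent. By Chebyshev's inequality, the mean moves by more than $\eta/3$ with probability at most $9/(k\eta^2)\le\eta^3/32$.
3. Draw $s$ entries independently from the pool. The norm of the change in the mean has expectation at most $s^{-1/2}\le\eta/6$, and each draw affects it by at most $2/s$. By McDiarmid's inequality [16], it exceeds its expectation by $u$ with probability at most $e^{-su^2/2}$. So it exceeds $\eta/3$ with probability at most $\eta^3/32$.

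Thus $\Pr(\|\Delta_t\|>\eta)\le\eta^3/16$ for every $t$. For any $\bar w$, some sample therefore has $\|\Delta_t\|>\eta$ only on periods of total weight at most $\eta^3/16$. Since $\|\Delta_t\|^2\le2$, inequality (6) implies (1).

Enumerate all $P^2k^s$ samples and, for each, all $(O(\eta^{-2}\log(1/\eta)))^s$ guesses. This gives a list of the stated size. ∎

### A.2 Proof of Theorem 2

Apply Lemma 2 with $\eta=\alpha^2/16$ and uniform $\bar w$. Write $\|u\|_{\rm av}^2=\frac1T\sum_t\|u_t\|_*^2$ and $\ell^*_t=l(x^*_t)$. By (1) and Lemma 1, some forecast satisfies $\|\hat\ell-\ell^*\|_{\rm av}\le\sqrt2\eta$. Let $y$ solve (3) for this forecast, and let $\ell$ be its latencies.

The first-order conditions of (3) separate by group. They say that each ineligible group best responds in every period, and that each eligible group minimizes

$$\sum_t\big\langle\ell_t/T+\theta_t^g\hat\ell_t,\ z_t\big\rangle=\sum_t\big\langle w_t^g\ell_t+\theta_t^g(\hat\ell_t-\ell_t),\ z_t\big\rangle$$

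over $\Omega_g$. By Cauchy–Schwarz, its regret is at most $\sqrt2\,\nu\|\hat\ell-\ell\|_{\rm av}$.

For an eligible group, compare $y^g$ with $y^{*g}$ in this minimization, and add the regret bound for $y^{*g}$. This gives

$$\frac1T\sum_t\langle\ell_t-\ell_t^*,\,y_t^g-y_t^{*g}\rangle\le\frac\eta2+\sum_t\theta_t^g\langle\ell_t^*-\hat\ell_t,\,y_t^g-y_t^{*g}\rangle\le\frac\eta2+2\nu\eta .$$

For an ineligible group the left side is nonpositive, because both plans are best responses in every period. Averaging with weights $d_g$ and applying Lemma 1 gives $\|\ell-\ell^*\|_{\rm av}^2\le5\eta/2$. Every regret is therefore at most

$$\sqrt2\,\nu\big(\sqrt2\eta+\sqrt{5\eta/2}\big)\le4\nu\sqrt\eta=\alpha\nu.\qquad∎$$

### A.3 Proof of Lemma 3

Subdivide every arc of the End-of-Line graph. Solutions are unchanged, the graph is bipartite with sides $0$ and $1$, and all cycles have length at least four. Let $o$ be the given source. Below, $\operatorname{clip}$ denotes truncation to $[0,1]$.

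**A map on the cone over the graph.** Identify each non-isolated vertex $u$ with a unit vector $\mathbf e_u$, and each arc with the segment between its endpoints. Let $X$ consist of the points $\zeta=\rho\pi$, where $\rho\in[0,1]$ and $\pi$ lies on this geometric graph. Define $G(\zeta)=\rho'\pi'$ by

$$\rho'=\min\{1,\ |2\rho-\tfrac12|+2\zeta_o\}$$

and the following choice of $\pi'$. If $\rho\le1/4$, let $\pi'=\mathbf e_o$. Otherwise, move $\pi$ along the graph by a signed distance $h(\rho)$, stopping at the end of a path. Here arcs have length one, and $h(\rho)$ is $8\rho-6$ truncated to $[-1,1]$.

The two definitions agree at $\rho=1/4$. If $\zeta_o=0$, then $\rho'=0$. If $\zeta_o>0$, moving back one unit reaches $\mathbf e_o$. Hence $G$ is $O(1)$-Lipschitz in the $1$-norm on the triangle over each arc.

*Claim: if $\|G(\zeta)-\zeta\|_1\le10^{-3}$, then the support of $\zeta$ contains a solution.*

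We have $|\rho'-\rho|\le10^{-3}$. The formula for $\rho'$ then excludes $\rho<1/10$ and $5/8<\rho<7/8$. It follows that $h(\rho)=\pm1$ and $\|\pi'-\pi\|_1\le0.02$.

Suppose the support contains no solution. A move of one full unit changes $\pi$ by at least $1$ in the $1$-norm, so no such move occurs. This leaves only the case $\rho\le5/8$ and $\pi'=\mathbf e_o$. But then $\pi_o\ge0.99$, so $\rho'\ge\min\{1,1.98\rho\}>\rho+10^{-3}$. This contradiction proves the claim.

**Words and gates.** Let $k=\lceil C_0n/K\rceil$ for a large absolute constant $C_0$. A *word* is a string of $2k$ bits, and a vertex name is padded to $K$ words. The greedy Gilbert–Varshamov construction assigns codewords in $\{\pm1\}^m$ to all words, with $m=\Theta(k)$ and pairwise correlations at most $1/2$.

A block $W$ *holds* a codeword $c$ if $\operatorname{cor}(W,c)\ge0.95$. Put

$$\chi_c(W)=\operatorname{clip}\big(20\operatorname{cor}(W,c)-18\big).$$

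This equals one if $W$ holds $c$. At most one $\chi_c(W)$ is nonzero, since $|c+c'|\le\sqrt3<1.8$ for distinct codewords.

A *gate* is a rule of the form

$$\sum_{c_1,\dots,c_j}\ \prod_{i=1}^j\chi_{c_i}(W_i)\ f_{c_1,\dots,c_j}(a),$$

where $j=O(1)$ and $a$ consists of the clipped means of $O(1)$ blocks. Each $f_{c_1,\dots,c_j}$ takes values in $[-1,1]^m$ and has $O(1)$-Lipschitz coordinates. At most one summand is nonzero at any point, so a gate also has $O(1)$-Lipschitz coordinates.

In particular, a gate can implement any function from two words to one. In a $\delta$-solution with $\delta\le0.05$, its block holds the correct output whenever its inputs hold codewords.

A Boolean circuit of size $O(n)$ and fan-in two can be evaluated with $O(K^2)$ such gates. Cut it, in topological order, into $O(K)$ batches of at most $k$ Boolean gates. Each batch needs at most $2k$ earlier bits. A chain of $O(K)$ word gates collects those bits, and one more evaluates the batch. Output words are collected in the same way.

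**Encoding points of $X$.** Let $\vartheta\le0.01$ be a small rational constant, fixed at the end. The *state* has blocks $Y_i,W_{i,1},\dots,W_{i,K}$ for each side $i\in\{0,1\}$.

A point $\zeta\in X$ has at most one support vertex on side $i$. Let $a_i$ be its coefficient, or zero if there is none. The encoding $\operatorname{Enc}(\zeta)$ sets all coordinates of $Y_i$ to $a_i$. It sets $W_{i,j}$ to $\min\{1,a_i/\vartheta\}$ times the codeword for the $j$th word of that vertex. Each coordinate of $\operatorname{Enc}$ is $(1/\vartheta)$-Lipschitz in the $1$-norm.

To decode an arbitrary state, put

$$q_i=\min\Big\{\operatorname{clip}(\operatorname{mean}Y_i),\ \min_j\operatorname{clip}\big(100\max_c\operatorname{cor}(W_{i,j},c)-96\big)\Big\}.$$

If $q_i>0$, the blocks $W_{i,j}$ hold a string $u_i$. Otherwise choose $u_i$ arbitrarily. Define the decoded point $R(u,q)\in X$ as follows.

1. Set $q_i=0$ unless $u_i$ names a non-isolated vertex on side $i$.
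2. If $u_0,u_1$ are not adjacent, subtract $\min\{q_0,q_1\}$ from both coefficients.
3. Return $(q_0\mathbf e_{u_0}+q_1\mathbf e_{u_1})/\max\{1,q_0+q_1\}$.

For fixed $u$, both $R(u,q)$ and $G(R(u,q))$ are $O(1)$-Lipschitz in $q$. Neither depends on $u_i$ when $q_i=0$.

Suppose every state block is within $\vartheta$ of its value in $\operatorname{Enc}(\zeta')$, where $\zeta'$ has coefficients $a_0,a_1$. If $a_i\ge\vartheta$, then $u_i$ is the correct vertex and $|q_i-a_i|\le\vartheta$. Otherwise $q_i\le2\vartheta$. Consequently,

$$\|R(u,q)-\zeta'\|_1=O(\vartheta).\tag{7}$$

**Closing the loop.** Compute each $q_i$ with a chain of $K+1$ blocks, whose rules write the successive minima in all coordinates. These rules are $O(1)$-Lipschitz. In a $\delta$-solution, the clipped mean $\tilde q_i$ of the last block is within $(K+1)\delta$ of $q_i$. Choose $\delta=\vartheta^3/(2K+2)$.

For each $I\subseteq\{0,1\}$, build a separate circuit that reads only the strings $u_i$ with $i\in I$. It outputs a list consisting of $o$, these strings, and their predecessors and successors. It also outputs one word recording validity, sides, equalities, and arcs within the list. The circuit has size $O(n)$.

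Let $\tilde q^I$ be $\tilde q$ with the entries outside $I$ set to zero. The point $G(R(u,\tilde q^I))$ is supported on the list, and its coefficients are determined by $\tilde q$ and the extra word. Each block of $\operatorname{Enc}(G(R(u,\tilde q^I)))$ thus depends on $\tilde q$ and $O(1)$ words, so it is given by a single gate formula. This formula is correct whenever $q_i>0$ for all $i\in I$.

The rule of a state block is the average of its four formulas with weights

$$\prod_{i\in I}\psi_i\prod_{i\notin I}(1-\psi_i),\qquad\text{where }\psi_i=\operatorname{clip}(\tilde q_i/\vartheta^3-1).$$

There are $O(K^2)$ blocks in total. Each rule reads $O(1)$ other blocks and has Lipschitz constant bounded in terms of $\vartheta$ alone. Adding ignored inputs and constant blocks gives the form required by Definition 2.

Now take a $\delta$-solution and let $\zeta=R(u,q)$. If $I$ has positive weight, then $q_i>0$ for $i\in I$, and $q_i\le3\vartheta^3$ for $i\notin I$. The formula for $I$ is therefore correct and is within $O(\vartheta^2)$ of $\operatorname{Enc}(G(\zeta))$ in every coordinate.

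The constants here and in (7) do not depend on $\vartheta$. For small enough $\vartheta$, every state block is within $O(\vartheta^2)+\delta\le\vartheta$ of its value in $\operatorname{Enc}(G(\zeta))$, and (7) gives $\|\zeta-G(\zeta)\|_1\le10^{-3}$. By the claim, $u_0$ or $u_1$ is a solution. All tables used have size $2^{O(m)}$, which gives the time bounds. ∎

### A.4 Proof of Lemma 4

We describe routes as sets of edges. To realize them as listed paths, place all edges in series and give each a toll-free bypass of zero latency. Every route also has a private edge of constant latency, which carries its toll. We first let route lists depend on the period, and remove that dependence at the end.

**Construction.** Put

$$N=Mm,\qquad p=rm,\qquad S=\frac{p}{16N\lceil\sqrt p\,\rceil},\qquad \Gamma=\{-1,-1+\tfrac1Q,\dots,1\}.$$

Then $\sqrt p/(32N)\le S\le1/16$. For each coordinate $h$ of the system, with rule $F_h$, create one period and one eligible group of demand $1/N$ and budget $2$.

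In period $h$, group $h$ is the *reader* and has VoT $1$. The $p$ groups representing its input coordinates are *writers*. A writer $g$ has VoT $1/n_g$, where $n_g\in[1,N]$ is the number of periods in which it writes. All other groups have VoT $1/N$ and a single toll-free route of zero latency.

For each $a\in\Gamma^p$, choose a function $\phi_a:\{\pm1\}^p\to[-1,1]$ such that, for uniform $\sigma$,

$$\mathbb E\,\phi_a(\sigma)=0,\qquad \mathbb E[\phi_a(\sigma)\sigma]=\frac{a}{2\lceil\sqrt p\,\rceil}.$$

To see that one exists, note that the attainable vectors $\mathbb E[\phi(\sigma)\sigma]$ form a compact convex set with support function $\mathbb E|\langle u,\sigma\rangle|$. Khintchine's inequality bounds this below by $\|u\|_2/\sqrt3$, so the set contains the Euclidean ball of radius $1/2$. Taking the odd part of $\phi$ makes its mean zero. A linear program of size $2^{O(p)}$ finds $\phi_a$.

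Period $h$ has its own set of shared edges, indexed by

$$(\sigma,i,j)\in\{\pm1\}^p\times[2Q]^p\times[p].$$

Give this set the uniform probability measure. The latency of each shared edge is its probability times its flow. The routes in this period are as follows.

| Route | Shared edges used | Private latency | Toll |
|---|---|---|---|
| Writer $g$, label $b\in\Gamma$ | $i_g\le Q(1+\sigma_gb)$ | $S(1-b)^2/Q^2$ | $(1+b)/n_g$ |
| Reader, label $a\in\Gamma^p$ | $j\le p(1-\phi_a(\sigma))/2$ | $S\lvert a\rvert^2$ | $1-F_h(a)$ |
| Reader, label $\bot$ | none | $1$ | $0$ |

Every group has a toll-free route. Also $L\le2$ and $V_g\le3$. Set $\varepsilon_0=S/(12Q^3)$. In an $\varepsilon_0$-equilibrium, unnormalized regrets are at most $6\varepsilon_0$, and the assumption on $m$ gives

$$6\varepsilon_0+5/N\le S/Q^3.\tag{8}$$

**Route times.** Fix an $\varepsilon_0$-equilibrium. Let $b^h\in[-1,1]^p$ be the vector of mean labels chosen by the writers in period $h$.

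The routes of different writers are independent events of probability $1/2$. A writer's route $b$ therefore takes time

$$\frac{p-1}{4N}+\frac{S}{Q^2}(1-b)^2,$$

plus a term in $[0,1/N]$ due to its own group and the reader.

The reader's route $a$ and writer $g$'s route $b$ overlap in measure $\frac14\big(1-a_gb/(2\lceil\sqrt p\,\rceil)\big)$, up to a rounding error of $1/p$. Sum over the writers, and add the private edge and the reader's own load. Route $a$ then takes time within $2/N$ of

$$\frac p{4N}-2S\operatorname{cor}(a,b^h)+S|a|^2=\Big(\frac p{4N}-S|b^h|^2\Big)+S\,d(a)^2,$$

where $d(a)=|a-b^h|$. Define $d(\bot)=2$ and $F_h(\bot)=1$. The right side is then a lower bound on the time of route $\bot$, and $|F_h(a)-F_h(b^h)|\le\Lambda d(a)$ holds for every label.

**Two deviations.** For group $h$, let $a$ be its random reading label. Let $b$ be its random writing label in a uniformly chosen writing period. Define $\xi_h=\mathbb EF_h(a)\in[-1,1]$. The budget constraint is exactly $\mathbb Eb\le\xi_h$.

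First, the group could read a grid point nearest to $b^h$ and always write $-1$. By (8),

$$S\,\mathbb Ed(a)^2\le S/Q^2+4S/Q^2+S/Q^3 .$$

Hence $\mathbb Ed(a)\le3/Q$, and

$$|\xi_h-F_h(b^h)|\le3\Lambda/Q.\tag{9}$$

Second, the group could keep its reading plan and always write the largest element of $\Gamma$ not exceeding $\xi_h$. By (8), $\mathbb E(1-b)^2\le(1-\xi_h)^2+5/Q$. Moreover,

$$\mathbb E(1-b)^2-(1-\xi_h)^2=\mathbb E(b-\xi_h)^2+2(1-\xi_h)(\xi_h-\mathbb Eb),$$

and the last term is nonnegative by the budget constraint. Thus

$$\mathbb E(b-\xi_h)^2\le5/Q.\tag{10}$$

Fix a block $\beta$. Its $m$ reading periods make up at least a $1/M$ fraction of the writing periods of each input group. Jensen's inequality and (10) give

$$\frac1m\sum_{h\in\beta}\big|b^h-\xi^{\mathrm{in}(\beta)}\big|^2\le\frac{5M}Q .$$

Together with (9), this yields

$$\big|\xi^\beta-F^\beta(\xi^{\mathrm{in}(\beta)})\big|\le3\Lambda/Q+\Lambda\sqrt{5M/Q}\le\delta .$$

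So $\xi$ is a $\delta$-solution.

**Fixed route lists.** Put $\varepsilon=\varepsilon_0/4$. Give each group the union of its route lists in every period. Whenever a route was previously unavailable, charge $2/\varepsilon$ on its private edge. The budget then allows at most an $\varepsilon$ fraction of a group to use such routes in any period.

Given an $\varepsilon$-equilibrium of this instance, move that fraction to a previously available toll-free route. Budgets remain satisfied. At fixed latencies, each normalized cost changes by at most $\varepsilon$. Each route time changes by at most $\varepsilon L$, which adds at most $2\varepsilon$ to regret. The result is an $\varepsilon_0$-equilibrium of the instance analyzed above.

Finally, $1/\varepsilon=48Q^3/S=O(MQ^3\sqrt m)$, and the instance has $Q^{O(m)}$ edges and routes. ∎
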